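# Optimal Recursive Splits for Scrambled Geometric Net Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth integrands on a product of $s$ planar sets, scrambled geometric nets have variance of order $n^{-2}(\log n)^{s-1}$. The constant depends on the recursive splits, which the user is free to choose. We determine the best constant among all binary splits into convex cells. It is the same for all convex domains, and it is attained on each of them by a split that satisfies the sphericity condition. The underlying geometric result is that the mean normalized second moment of the cells, averaged over two consecutive levels, is asymptotically at least $1/(4\sqrt2)$. Equality forces almost all cells to approach the $1:\sqrt2$ rectangle of A4 paper. Allowing arbitrary measurable cells can lower this moment by at most 3.3 percent. We also solve the problem for splits by straight cuts in the bases $4^\ell$, which covers every $s$.

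## 1. Introduction

Scrambled geometric nets, introduced by Basu and Owen [3], carry randomized quasi-Monte Carlo sampling from the unit cube to products $\mathcal X^{1:s}=\prod_{j=1}^s\mathcal X^{(j)}$ of sets such as triangles and disks. Each factor is divided into $b$ cells of equal volume, each cell is divided again, and so on. The digits of a scrambled net in base $b$ then select nested cells, and hence points $\boldsymbol x_1,\dots,\boldsymbol x_n$. When the factors have unit volume, $\mu=\int f$ is estimated by

$$\hat\mu=\frac1n\sum_{i=1}^n f(\boldsymbol x_i).$$

For smooth $f$ and $d$-dimensional factors, $\operatorname{Var}(\hat\mu)=O(n^{-1-2/d}(\log n)^{s-1})$ under a sphericity condition on the cells [3]. Basu and Mukherjee [2] proved a lower bound of the same order under an eigenvalue condition on the cell centroids. They then obtained asymptotic normality by extending the argument of Loh [9].

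Both papers take the split as given. We ask which split is best. The question concerns constants, but it has a sharp answer in the plane, where the motivating examples lie.

The difficulty is that cells cannot be optimized one level at a time. The best single partition is asymptotically the honeycomb, but a regular hexagon has poor halves. A square has poor halves too. We show that the best compromise in base 2 is the rectangle that is similar to its own halves. The lower bound needs neither sphericity nor an eigenvalue condition. For the upper bound we show that any convex body can be steered to this shape by straight cuts, each of which bisects area exactly. On a product of two right isosceles triangles, the resulting worst-case variance constant is smaller than that of the split studied in [2] by the factor $40/9$.

Section 2 states the results and Section 3 evaluates them on two examples. Section 4 recalls the variance formula. Sections 5, 6 and 7 contain the proofs, and Section 8 discusses what remains open. The supporting lemmas are proved in Appendices A and B.

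We end this section with related work. Owen [13] computed the asymptotic variance constant on $[0,1]^s$, where the split is fixed; see [14] for a correction. Without nesting, the optimal planar moment is the hexagonal value $5/(18\sqrt3)$ of Fejes Tóth [5]. From that theory we borrow the device of bounding a polygon's moment by a linear function of its number of sides. The fact that repeated straight cuts leave four sides on average is familiar from random tessellations [4]. Nested partitions also occur in tree-structured vector quantization. There, a heuristic of Neuhoff and Lee [10], reviewed in [7], models the cells as cubes and successively halved cubes. Gigante and Leopardi [6] construct equal-measure partitions of small diameter, and Kiderlen and Pausinger [8] study the optimization of such partitions for mean discrepancy. Neither requires nesting. We know of no earlier sharp constant for nested partitions in dimension greater than one.

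## 2. Main Results

### 2.1. Splits and smooth functions

Throughout, $\mathcal X$ and $\mathcal X^{(j)}$ are compact convex subsets of $\mathbb R^2$ of unit area, and $|K|$ is the area of $K$. A *recursive split* in base $b$ divides $\mathcal X$, and then every resulting cell, into $b$ Borel sets of equal area that overlap only in null sets. Let $K_k(x)$ be the cell of level $k$ containing $x$.

We always assume that $\operatorname{diam}K_k(x)\to0$ for almost every $x$. This is weaker than the convergence required in [3]. The *sphericity condition* is the stronger bound $\operatorname{diam}K\le Cb^{-k/2}$ for all cells of level $k$.

**Definition 1.** A recursive split is a *chord split* if the children of each cell are produced by $b-1$ successive cuts, each dividing one current piece along a straight line.

Two convex sets with disjoint interiors are separated by a line. Hence in base 2 the chord splits are exactly the splits with convex cells. The base 4 split of a triangle used in [2, 3] is also a chord split.

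Let $w_K$ and $\Sigma_K$ be the mean and covariance matrix of a uniform point of $K$. Put

$$M(K)=\frac{\operatorname{tr}\Sigma_K}{|K|},\qquad M_k=b^{-k}\sum_{K\text{ of level }k}M(K),\qquad S_k(x)=b^k\,\Sigma_{K_k(x)} .$$

The moment $M(K)$ is invariant under similarities, and $M_k=\int\operatorname{tr}S_k$. The disk minimizes the polar moment among sets of given area, so $M(K)\ge1/(2\pi)$ for every $K$.

For $u\subseteq1{:}s$, let $\nabla^uf$ be the vector of the $2^{|u|}$ partial derivatives of $f$ taken once in each factor $j\in u$. We call $f$ *smooth* if all $\nabla^uf$ are continuous on a neighborhood of $\mathcal X^{1:s}$.

The estimate $\hat\mu$ always uses a nested uniform scramble of a $(0,m,s)$-net in base $b$, with $n=b^m$. For a prime power $b$, such nets exist for all $m$ when $s\le b+1$ [11]. We measure splits $\mathbb X=(\mathbb X_1,\dots,\mathbb X_s)$ by their worst-case constant

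$$R(\mathbb X)=\sup_f\ \limsup_{m\to\infty}\frac{n^2\operatorname{Var}(\hat\mu)}{(\log n)^{s-1}},$$

where the supremum is over smooth $f$ with $\int\|\nabla^{1:s}f\|^2=1$.

### 2.2. The optimal variance constant

Define

$$g_2=\frac1{4\sqrt2},\qquad g_{4^\ell}=\frac16\ \ (\ell\ge1),\qquad \beta_b=\frac{b^2-1}{b\log b},\qquad C_{b,s}(g)=\frac{\beta_b^{\,s-1}}{(s-1)!}\Big(\frac g2\Big)^s .$$

**Theorem 1.** *Let $b=2$ or $b=4^\ell$, and let $s\le b+1$.*

*(a) All chord splits satisfy $R(\mathbb X)\ge C_{b,s}(g_b)$.*

*(b) There are chord splits, satisfying the sphericity condition, such that for every smooth $f$*

$$\lim_{m\to\infty}\frac{n^2\operatorname{Var}(\hat\mu)}{(\log n)^{s-1}}=C_{b,s}(g_b)\int_{\mathcal X^{1:s}}\|\nabla^{1:s}f\|^2 .$$

**Remark 1.** For $s=1$, the error $n(\hat\mu-\mu)$ is a sum of $n$ independent centered terms. Under sphericity each is $O(n^{-1/2})$. By Lindeberg's theorem, the optimal binary split therefore gives

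$$n(\hat\mu-\mu)\ \Rightarrow\ \mathcal N\Big(0,\ \frac1{8\sqrt2}\int_{\mathcal X}\|\nabla f\|^2\Big).$$

For $2\le s\le b$, part (b) supplies the sphericity and the variance lower bound that are among the hypotheses of the central limit theorem in [2]. The eigenvalue condition used there to obtain the lower bound never holds for a planar binary split, because the matrix involved has rank at most one.

### 2.3. The shape of optimal cells

Theorem 1 rests on the following geometric result. An *A4 rectangle* is a rectangle with side ratio $\sqrt2$.

**Theorem 2.** *Let $b=2$ or $b=4^\ell$.*

*(a) Every chord split of $\mathcal X$ satisfies*

$$\liminf_{k\to\infty}\tfrac12(M_k+M_{k+1})\ge g_b .$$

*If $\mathcal X$ is a triangle or a quadrilateral, then $\frac12(M_k+M_{k+1})\ge g_b$ for every $k$.*

*(b) There is a chord split of $\mathcal X$, satisfying the sphericity condition, such that $\int_QS_k\to\frac12g_b|Q|\,I$ for every cell $Q$. In particular $M_k\to g_b$.*

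*(c) Suppose a chord split has $\limsup M_k\le g_b$, and let $\eta>0$. Rescale the cells to unit area. Then the proportion of level $k$ cells within Hausdorff distance $\eta$ of an A4 rectangle (if $b=2$), or of a square (if $b=4^\ell$), tends to one.*

When $s=1$ we can also find the best constant for a split tailored to a given vector of integrands.

**Corollary 1.** *Let $s=1$, let $b=2$ or $b=4^\ell$, and let $f:\mathcal X\to\mathbb R^q$ be smooth with Jacobian matrix $Df$. Then*

$$\inf_{\text{chord splits}}\ \limsup_{m\to\infty}\ n^2\,\mathbb E\|\hat\mu-\mu\|^2=g_b\int_{\mathcal X}\sqrt{\det(Df^{\mathsf T}Df)} .$$

The integral is the area of the surface parametrized by $f$. It vanishes for a single scalar integrand, which is why $R$ is defined as a worst case.

### 2.4. Arbitrary cells

**Theorem 3.** *Every binary split, with no restriction on the shape of its cells, satisfies $\frac12(M_k+M_{k+1})>0.171$ for all $k$. Consequently $R(\mathbb X)\ge C_{2,s}(0.171)$ for $s\le3$.*

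For comparison, $g_2=0.17677\ldots$ and the hexagonal value is $0.16037\ldots$. Most of the gap between these two numbers is therefore caused by binary nesting, and at most 3.3 percent of $g_2$ by convexity.

Larger bases permit rounder cells. On products, however, the factor $\beta_b$ outweighs this advantage.

**Corollary 2.** *Let $s\in\{2,3\}$. Arbitrary splits in any base $b\ge4$ satisfy $R(\mathbb X)\ge(10/\pi^2)\,C_{2,s}(g_2)$. They are thus strictly worse than the binary splits of Theorem 1(b).*

## 3. Numerical Comparisons

The values in this section are exact.

**Example 1.** Scale the right isosceles triangle to unit area and split it into four congruent triangles at each step, as in [2]. On every cell,

$$S_k=\frac1{18}\begin{pmatrix}2&-1\\-1&2\end{pmatrix},$$

with eigenvalues $1/6$ and $1/18$. Thus $M_k=2/9$, and Lemma 7 below gives $R=C_{4,s}(1/3)$.

This exceeds the base 4 optimum by the factor $2^s$. It exceeds the base 2 optimum by $4\sqrt2/3\approx1.89$ for $s=1$ and by $40/9\approx4.44$ for $s=2$. If one averages over products of linear functions with uniformly random directions, instead of taking the worst case, the last ratio becomes $160/81\approx1.98$. Integrands aligned with the smaller eigenvalue can still favor the triangular split.

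**Example 2.** Bisect the unit square by alternating horizontal and vertical cuts. Then $M_k$ alternates between $1/6$ and $5/24$, with mean $3/16>g_2$. Since $1/6<g_2$, the average over two levels in Theorem 2(a) is needed.

Axis-parallel bisections of a square produce only side ratios that are powers of 2. By Theorem 2(c), even the square needs slanted cuts to achieve $M_k\to g_2$.

## 4. Variance and Gain Coefficients

Under our standing assumption, a uniform digit sequence selects cells that shrink almost surely to a uniform point of $\mathcal X$. The cells correspond to $b$-adic intervals, so the variance formula for scrambled nets applies, as in [3].

Let $E_{j,k}$ average a function over the level $k$ cells of factor $j$. For nonempty $u\subseteq1{:}s$ and $\kappa=(k_j)_{j\in u}\in\mathbb N_0^u$, write $|\kappa|=\sum k_j$ and

$$\nu_{u\kappa}=\prod_{j\in u}(E_{j,k_j+1}-E_{j,k_j})\prod_{j\notin u}E_{j,0}\,f,\qquad \sigma^2_{u\kappa}=\int\nu_{u\kappa}^2 .$$

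Let $\chi_{jk}(i,i')$ be the indicator that net points $i$ and $i'$ share their first $k$ digits in coordinate $j$. Owen [12] proved that

$$\operatorname{Var}(\hat\mu)=\frac1n\sum_{u\ne\varnothing}\sum_\kappa\Gamma_{u,\kappa}\sigma^2_{u\kappa},\qquad \Gamma_{u,\kappa}=\frac1n\sum_{i,i'}\prod_{j\in u}\frac{b\chi_{j,k_j+1}(i,i')-\chi_{jk_j}(i,i')}{b-1}\ \ge0. \tag{1}$$

In a $(0,m,s)$-net, an occupied $b$-adic box of volume $b^{-m-l}$ contains $h(l)=\max(b^{-l},1)$ points. Expanding the product gives $\Gamma_{u,\kappa}=\gamma_{|u|}(|\kappa|-m)$, where

$$\gamma_r=(b-1)^{-r}(bT-1)^rh,\qquad Th(l)=h(l+1).$$

The operator $bT-1$ annihilates $b^{-l}$, so we may replace $h(l)$ by $(1-b^{-l})_+$. Summing the geometric series gives

$$\sum_l\gamma_r(l)z^l=\frac1{1-z}\Big(\frac{b-z}{(b-1)z}\Big)^{r-1},\qquad 0<z<1.$$

Hence $\gamma_r$ is bounded and vanishes for $l\le-r$. Taking $z=1/b$, we obtain

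$$\Big(1-\frac1b\Big)^s\sum_l\gamma_s(l)b^{-l}=\Big(\frac{b^2-1}b\Big)^{s-1}. \tag{2}$$

## 5. Proof of Theorem 2

### 5.1. Supporting lemmas

The five lemmas below are proved in Appendix A. The first three give the lower bound and the last two give the construction. Let

$$L(K)=\frac{\sqrt{\det\Sigma_K}}{|K|},$$

which is affine invariant, and let $v(K)$ be the number of sides of a polygon $K$.

**Lemma 1.** *Let a line bisect the convex body $K$ into $K_0$ and $K_1$. Write $w_{K_0}-w_K=\delta e$ with $\delta>0$ and $\|e\|=1$. Then $\delta^2\le\frac34e^{\mathsf T}\Sigma_Ke$. If equality holds and $X$ is uniform on $K$, then $\langle e,X\rangle$ is uniform on an interval.*

**Lemma 2.** *Every convex polygon satisfies*

$$L(K)\ge\frac1{12}-\frac{v(K)-4}{200}.$$

*The two sides differ by at least $1/1000$ when $v(K)\ne4$. Equality holds only for parallelograms.*

**Lemma 3.** *For every chord split there are families $\mathcal P_k$ of polygonal level $k$ cells with*

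$$\#\mathcal P_k=(1-o(1))b^k,\qquad \sum_{K\in\mathcal P_k}(v(K)-4)\le o(b^k).$$

*If $\mathcal X$ is a triangle or a quadrilateral, both error terms may be taken to be zero.*

Define the *elongation* of a convex body by $\operatorname{el}(K)=(\operatorname{diam}K)^2/|K|$. The *box rule* bisects a convex body by a line perpendicular to the longer side of its axis-parallel bounding box, with ties broken arbitrarily.

**Lemma 4.** *Every piece $Q$ obtained from a convex body $K$ by repeated use of the box rule satisfies $\operatorname{el}(Q)\le16\operatorname{el}(K)$.*

**Lemma 5.** *Let $K$ be an axis-parallel rectangle with width-to-height ratio $r$, and let $1/2<\rho\le\sqrt2$. There is a chain $K\supset K'\supset K''\supset K'''$ of bisections by lines such that $K'''$ is an axis-parallel rectangle with width-to-height ratio $\rho r$. Neither $K'$ nor $K''$ is a rectangle.*

### 5.2. Proof of parts (a) and (c)

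For a cell $K$, with children $K_0,K_1$ when $b=2$, set

$$\Psi(K)=\begin{cases}\frac12M(K)+\frac14\big(M(K_0)+M(K_1)\big),&b=2,\\ M(K),&b=4^\ell.\end{cases}$$

The mean of $\Psi$ over level $k$ is $\frac12(M_k+M_{k+1})$ in the first case and $M_k$ in the second. We claim that

$$\Psi(K)\ge12g_bL(K). \tag{3}$$

Let $\lambda_+\ge\lambda_-$ be the eigenvalues of $\Sigma_K$. For $b=4^\ell$, the claim is $\lambda_++\lambda_-\ge2\sqrt{\lambda_+\lambda_-}$.

For $b=2$, the analysis of variance gives $\frac12(\operatorname{tr}\Sigma_{K_0}+\operatorname{tr}\Sigma_{K_1})=\operatorname{tr}\Sigma_K-\delta^2$. Lemma 1 gives $\delta^2\le\frac34\lambda_+$. Therefore

$$|K|\,\Psi(K)=\tfrac32(\lambda_++\lambda_-)-\delta^2\ \ge\ \tfrac34\lambda_++\tfrac32\lambda_-\ \ge\ \tfrac3{\sqrt2}\sqrt{\lambda_+\lambda_-}, \tag{4}$$

which is (3).

For a polygonal cell, put

$$\Theta(K)=\Psi(K)-12g_b\Big(\frac1{12}-\frac{v(K)-4}{200}\Big).$$

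By (3) and Lemma 2, $\Theta\ge0$. By Lemma 3,

$$b^{-k}\sum_{K\text{ of level }k}\Psi(K)\ \ge\ g_b-o(1)+b^{-k}\sum_{K\in\mathcal P_k}\Theta(K), \tag{5}$$

with no error term when $\mathcal X$ is a triangle or a quadrilateral. This proves (a).

Under the hypothesis of (c), the last term of (5) tends to zero. The function $\Theta$ is bounded away from zero when $v\ne4$. So for each $\epsilon>0$, all but a vanishing proportion of the cells are quadrilaterals with $\Psi\le g_b+\epsilon$.

It remains to show that centered unit-area quadrilaterals with $\Psi\to g_b$ approach the stated shape. Their diameters are bounded, because $\operatorname{tr}\Sigma_K\ge c(\operatorname{diam}K)^2$ for convex $K$. (To see this, use the copies of $K$ shrunk by the factor $1/4$ toward the two ends of a diameter.) Along a subsequence, the vertices and the bisecting lines converge. The limit has at most four sides and $\Psi=g_b$. By (3) and Lemma 2 it is a parallelogram for which (3) is an equality.

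If its edge vectors are $p$ and $q$, then $\Sigma=(pp^{\mathsf T}+qq^{\mathsf T})/12$. For $b=4^\ell$, equality means that $\Sigma$ is scalar, so the parallelogram is a square.

For $b=2$, equality in (4) means that $\lambda_+=2\lambda_-$, that $\Sigma e=\lambda_+e$, and that $\langle e,X\rangle$ is uniform. A sum of two independent nondegenerate uniform variables is not uniform, so $e$ is orthogonal to one edge, say $q$. Then $\lambda_+e=\langle p,e\rangle p/12$, so $p$ is parallel to $e$. Thus $p\perp q$ and $\|p\|^2=2\|q\|^2$. This proves (c). ∎

### 5.3. Proof of part (b)

We build a binary split. For $b=4^\ell$ we afterwards keep only the levels divisible by $2\ell$, which gives a chord split in base $b$. In this subsection all rectangles are axis-parallel, and side ratios are taken to be at least one.

**The rule.** We single out two kinds of cells at level $k$.

- For $b=2$, each cell carries a sign $\varepsilon=\pm1$, chosen below. A cell is *finished* if it is a rectangle with width-to-height ratio $2^{(-1)^k\varepsilon/2}$. It is *ready* if it is an unfinished rectangle with side ratio at most $\sqrt2$.
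- For $b=4^\ell$, a cell is *finished* if it is a rectangle with side ratio 1 for even $k$, or 2 for odd $k$. It is *ready* if $k$ is odd and it is a rectangle with side ratio less than 2.

From a ready cell with side ratio $r$, Lemma 5 produces a finished cell three levels lower. Indeed, exchange the axes if necessary so that the longer side is horizontal. The required factor $\rho$ is $\sqrt2/r$ or $1/(\sqrt2\,r)$ in the first case, and $1/r$ in the second. It lies in $[1/2,\sqrt2]$, and the value $1/2$ would mean that the cell was already finished.

We call these three cuts a *conversion*. Every ready cell starts a conversion. Every cell that is not cut as part of a conversion is cut by the box rule. These instructions never conflict, because the intermediate pieces of a conversion are not rectangles. If children inherit their parent's sign, then finished cells have finished children.

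**Sphericity.** A ready cell has elongation at most $5/2$. A cell created by a conversion cut lies in a ready cell of at most eight times its area, so its elongation is at most 20. Every other cell descends by the box rule alone from such a cell or from $\mathcal X$. By Lemma 4, all cells have elongation at most $16\max(\operatorname{el}(\mathcal X),20)$, whatever the signs.

**Absorption.** Suppose that signs are inherited from some level on. We claim that the finished area then increases to one.

Follow the cells containing a uniform point $X$. Each conversion started from then on delivers $X$ to a finished cell with conditional probability at least $1/8$, and in that case no further conversion starts. So almost surely only finitely many conversions start, and from some cell $Q$ onward the path uses only the box rule.

Almost surely $X$ is interior to $Q$. The cells shrink, so they are eventually interior to $Q$ and hence are rectangles. The box rule then maps the side ratio $r$ to $\max(r/2,2/r)$. The ratio therefore eventually alternates between two numbers in $[1,2]$ with product 2. Unless the path is finished, it meets a ready cell and starts another conversion. This proves the claim.

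For $b=4^\ell$, finished cells at the retained levels have $S_k=I/12$. Since $S_k$ is bounded by sphericity, part (b) follows in this case.

**Choice of signs.** For $b=2$, a finished cell has

$$S_k=\frac{g_2}2I+\frac{(-1)^k\varepsilon}{24\sqrt2}\begin{pmatrix}1&0\\0&-1\end{pmatrix}. \tag{6}$$

We must make the signs cancel locally while disturbing few cells at a time.

Identify cells with dyadic subintervals of $[0,1)$. Choose dyadic step functions $\varepsilon_0\equiv1,\varepsilon_1,\varepsilon_2,\dots$, with values $\pm1$, such that

$$\|\varepsilon_{i+1}-\varepsilon_i\|_1\to0,\qquad \int_J\varepsilon_i\to0\ \text{ for every dyadic interval }J .$$

For example, pass from the Rademacher function of period $2^{-j}$ to that of period $2^{-j-1}$ by changing one dyadic interval of length $2^{-j}$ at a time.

Use the signs $\varepsilon_i$ on the levels $k_i\le k<k_{i+1}$, where $k_0=0$. A conversion in progress at a change of signs is completed as originally planned. By absorption, we can choose $k_{i+1}$ so large that the unfinished area at level $k_{i+1}-1$ is at most $2^{-i}$ and $\varepsilon_{i+1}$ is constant on the cells of level $k_{i+1}$.

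Throughout the next block of levels, the unfinished area is then at most $2^{-i}+\|\varepsilon_{i+1}-\varepsilon_i\|_1$. It therefore tends to zero as $k\to\infty$. Since $S_k$ is bounded, (6) gives $\int_QS_k\to\frac12g_2|Q|I$ for every cell $Q$. ∎

## 6. Proof of Theorem 1

### 6.1. Supporting lemmas

Two lemmas, proved in Appendix B, convert statements about cells into statements about variance. They hold in any base in which the nets exist. The first requires no regularity of the cells.

**Lemma 6.** *If each of the $s$ splits satisfies $\liminf\frac12(M_k+M_{k+1})\ge g>0$, then $R(\mathbb X)\ge C_{b,s}(g)$.*

**Lemma 7.** *Let the splits have convex cells and satisfy the sphericity condition. Suppose there are matrices $S^{(j)}$ such that, in factor $j$, $\int_QS_k\to|Q|S^{(j)}$ for every cell $Q$. Then for every smooth $f$,*

$$\frac{n^2\operatorname{Var}(\hat\mu)}{(\log n)^{s-1}}\ \to\ \frac{\beta_b^{\,s-1}}{(s-1)!}\int(\nabla^{1:s}f)^{\mathsf T}\big(S^{(1)}\otimes\dots\otimes S^{(s)}\big)\nabla^{1:s}f .$$

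### 6.2. Completing the proof of Theorem 1

Part (a) follows from Theorem 2(a) and Lemma 6. For part (b), use the split of Theorem 2(b) in each factor and apply Lemma 7 with $S^{(j)}=\frac12g_bI$. ∎

## 7. Proofs of Theorem 3 and the Corollaries

### 7.1. Proof of Theorem 3

It suffices to show that $2\Psi(K)>0.342$ for any bounded set $K$ split into measurable halves $K_\pm$. Normalize so that $|K|=1$ and $w_K=0$, and write the centroids of the halves as $\pm\frac32p$. Completing the square gives

$$2\Psi(K)=\sum_\pm\int_{K_\pm}\Big(\|x\|^2+2\big\|x\mp\tfrac32p\big\|^2\Big)dx\ \ge\ 3\int_K\min_\pm\|x\mp p\|^2dx+\tfrac32\|p\|^2 .$$

For fixed $p$, the last integral is smallest when $K$ is a sublevel set of the integrand. Such a set is a union of two disks of equal radius $r$ centered at $\pm p$. Moving disjoint disks together until they touch only decreases the bound. We may therefore assume that $\|p\|=r\cos\alpha$ with $0\le\alpha\le\pi/2$.

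Each half of the union consists of a sector of angle $2(\pi-\alpha)$ and an isosceles triangle. Put $H=\pi-\alpha+\sin\alpha\cos\alpha$. The half has area $r^2H=\frac12$, and its polar moment about the center of its disk is $r^4(\frac12H-\frac13\sin^3\alpha\cos\alpha)$. Hence $2\Psi(K)\ge\min F$, where

$$F(\alpha)=\frac{3(1+\cos^2\alpha)}{4H}-\frac{\sin^3\alpha\cos\alpha}{2H^2}.$$

Using $H'=-2\sin^2\alpha$, we find

$$F'(\alpha)=\frac{(\pi-\alpha)\sin\alpha}{2H^3}\big(4\sin^3\alpha-3H\cos\alpha\big).$$

The last factor increases from $-3\pi$ to $4$. Its unique zero $\alpha_*$ is therefore the minimizer. Substituting $H=4\sin^3\alpha_*/(3\cos\alpha_*)$ gives

$$\min F=\frac{9\cos\alpha_*\,(2+\cos^2\alpha_*)}{32\sin^3\alpha_*}. \tag{7}$$

At $\alpha=1.1387$ we have $3H\cos\alpha<2.995<4\sin^3\alpha$, so $\alpha_*<1.1387$. The right side of (7) is decreasing in $\alpha_*$ and exceeds $0.3421$ at $1.1387$. This proves the first assertion. The second follows from Lemma 6. ∎

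### 7.2. Proof of Corollary 1

For $s=1$ the sample has one independent uniform point in each cell of level $m$. Thus

$$V_m:=n^2\,\mathbb E\|\hat\mu-\mu\|^2=\sum_{K\text{ of level }m}\tfrac12\,\mathbb E\|f(Y_K)-f(Y_K')\|^2,$$

where $Y_K,Y_K'$ are independent and uniform on $K$. Put $G=Df^{\mathsf T}Df$.

An invertible linear map $B$ takes a chord split of a level $k$ cell $Q$ to a chord split of $BQ$. If the latter has moments $M_i'$, then

$$\sum_{K\subseteq Q}\tfrac12\,\mathbb E\|B(Y_K-Y_K')\|^2=|Q|\,|\det B|\,M'_{m-k}. \tag{8}$$

Theorem 2 applies to $BQ$ after rescaling.

For the lower bound, fix $0<\eta<1$. Call $Q$ good if $B=G(w_Q)^{1/2}$ is invertible and $\|f(y)-f(y')\|^2\ge(1-\eta)\|B(y-y')\|^2$ for all $y,y'\in Q$. By continuity of $Df$, almost every point with $\det G>0$ lies in a good level $k$ cell for all large $k$. By (8) and Theorem 2(a),

$$\liminf_m\tfrac12(V_m+V_{m+1})\ge(1-\eta)\,g_b\sum_{Q\text{ good}}|Q|\sqrt{\det G(w_Q)} .$$

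Let $k\to\infty$, using Fatou's lemma, and then let $\eta\to0$.

For the upper bound, follow the split of Theorem 2(b) down to a large level $k$. On each cell $Q$ of that level we then have $\|f(y)-f(y')\|\le\|B(y-y')\|$ with $B=(G(w_Q)+\eta I)^{1/2}$. Continue inside $Q$ with the preimage of the split of $BQ$ given by Theorem 2(b). By (8),

$$\limsup_mV_m\le g_b\sum_Q|Q|\sqrt{\det(G(w_Q)+\eta I)} .$$

Again let $k\to\infty$ and $\eta\to0$. ∎

### 7.3. Proof of Corollary 2

Lemma 6 always applies with $g=1/(2\pi)$. The quantity $\beta_b=2\sinh(\log b)/\log b$ increases with $b$, and $\beta_4/\beta_2=5/4$. For $s\in\{2,3\}$ it follows that

$$\frac{R(\mathbb X)}{C_{2,s}(g_2)}\ge\Big(\frac{2\sqrt2}\pi\Big)^s\Big(\frac54\Big)^{s-1}\ge\frac{10}{\pi^2}.\qquad∎$$

## 8. Discussion

Our results identify limiting constants. The construction in Section 5.3 was chosen for ease of proof, and we make no claim about how large $n$ must be for it to approach the limit.

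Three questions remain open. The first is whether $1/(4\sqrt2)$ is optimal among all measurable binary splits. Theorems 2 and 3 place that optimum between $0.171$ and $0.1768$.

The second concerns other bases, and convex splits in base 4 that are not chord splits. Three edges can then meet without a straight angle, and Lemma 3 no longer applies.

The third concerns $d\ge3$, where the natural candidate is the box whose successive side ratios equal $2^{1/d}$. Lemma 1 holds in every dimension, since its proof uses only log-concavity of the marginal. The missing ingredient is a substitute for the count of sides.

## Appendix A. Proofs of the Geometric Lemmas

**Proof of Lemma 1.** The density $p$ of $Y=\langle e,X\rangle$ is proportional to a chord length of $K$. It is therefore concave, and hence log-concave, on its support. Let $\xi$ be the quantile function of $Y$. The right derivative of $p\circ\xi$ is $(p'/p)\circ\xi$, which is nonincreasing. So $p\circ\xi$ is concave, and $\xi'=1/(p\circ\xi)$ is convex.

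For $0\le t<1$ put

$$q(t)=\tfrac12\Big[\xi\big(\tfrac{1+t}2\big)-\xi\big(\tfrac{1-t}2\big)\Big],\qquad \bar q(t)=\tfrac12\Big[\xi\big(\tfrac{1+t}2\big)+\xi\big(\tfrac{1-t}2\big)\Big].$$

Convexity of $\xi'$ makes $q'$ nondecreasing. Since $q(0)=0$, the ratio $q(t)/t$ is nondecreasing too.

Among events of probability $1/2$, the conditional mean of $Y$ is largest on the event that $Y$ exceeds its median. This gives the first of the relations

$$\delta\le\int_0^1q,\qquad \operatorname{Var}Y=\int_0^1q^2+\int_0^1(\bar q-\mathbb EY)^2 .$$

The second is the decomposition of $\xi$ into odd and even parts about $1/2$.

Apply Chebyshev's association inequality to $t$ and $q(t)/t$ under the density $2t$. It gives $\int tq\ge\frac23\int q$. By Cauchy–Schwarz,

$$\int q^2\ \ge\ 3\Big(\int tq\Big)^2\ \ge\ \frac43\Big(\int q\Big)^2,$$

which is a case of Andersson's inequality [1]. Thus $\operatorname{Var}Y\ge\frac43\delta^2$. Equality forces $q$ to be linear and $\bar q$ to be constant. Then $\xi$ is affine and $Y$ is uniform. ∎

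**Proof of Lemma 2.** After an affine map making $\Sigma_K$ scalar, we have $L=M/2\ge1/(4\pi)$. This settles $v\ge5$, because $1/(4\pi)>1/12-1/200+1/1000$.

Map the diagonals of a quadrilateral to unit segments on the coordinate axes. Its vertices become $(\frac{p\pm1}2,0)$ and $(0,\frac{q\pm1}2)$ with $|p|,|q|<1$. The degenerate case $p=1$ is a triangle. The area is $1/2$, and integration over the four quadrants gives

$$\Sigma=\frac1{72}\begin{pmatrix}3+p^2&-2pq\\-2pq&3+q^2\end{pmatrix},\qquad 144L^2=1+\frac{1-(1-p^2)(1-q^2)}3 .$$

So $L\ge1/12$ for quadrilaterals. Equality requires $p=q=0$, which says that the diagonals bisect each other. For triangles, $L=1/(6\sqrt3)>1/12+1/200+1/1000$. ∎

**Proof of Lemma 3.** Cutting a convex polygon along a line adds at most four sides in total. The sum of $v-4$ over the pieces therefore never increases. This proves the last assertion of the lemma.

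In general, let $j=\lfloor k/2\rfloor$. Let $\mathcal P_k$ consist of the level $k$ descendants of those level $j$ cells that miss $\partial\mathcal X$. The total area of these cells tends to one, since cells shrink almost everywhere.

A level $j$ cell is the intersection of $\mathcal X$ with at most $(b-1)j$ half-planes. If it misses $\partial\mathcal X$, it is a polygon with at most that many sides. Hence $\sum_{\mathcal P_k}(v-4)\le(b-1)jb^j=o(b^k)$. ∎

**Proof of Lemma 4.** Let a piece $Q$ have bounding box $B$, with side lengths $w\ge h$ and center $z$. All cuts are axis-parallel, so $Q=K\cap B$.

Every closed half-plane with $z$ on its boundary contains a full side of $B$, and $Q$ touches every side. Hence $z\in Q$. The copy of $K$ shrunk toward $z$ by the factor $h/(2\operatorname{diam}K)$ lies in both $K$ and $B$. Comparing areas gives

$$h^2\le4\operatorname{el}(K)\,|Q|. \tag{9}$$

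Let $Q'$ be a half produced by the box rule, and let $w'$ be its extent in the direction of the longer side of $B$. Shrink $Q$ by the factor $w'/w$ toward an extreme point of $Q$ in that direction lying in $Q'$. The image is contained in $Q'$, so $w'^2\le w^2/2$.

We show by induction that both sides of the bounding box of any piece $Q$ have squared length at most $8\operatorname{el}(K)|Q|$. This is clear for $K$. In passing from $Q$ to $Q'$ the area halves. The bound is preserved in the longer direction because $w'^2\le w^2/2$, and in the shorter direction by (9). Adding the two squared lengths proves the lemma. ∎

**Proof of Lemma 5.** By rescaling the axes, we may take $K=[0,1]^2$. Put

$$y=(8\rho)^{-1/2},\qquad t=\frac{1/2-y}{y(1-y)} .$$

The range of $\rho$ gives $1-1/\sqrt2<y<1/2$, and hence $0<t<1$.

Cut $K$ along the segment from $(\frac{1+t}2,0)$ to $(\frac{1-t}2,1)$, and let $K'$ be the left half. The part of $K'$ below height $y$ has area $\frac12\big(y+ty(1-y)\big)=\frac14$. Call it $K''$. It contains $[0,\frac12]\times[0,y]$, and $1/(8y)<1/2$.

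A vertical cut at $1/(8y)$ therefore separates the rectangle $K'''=[0,1/(8y)]\times[0,y]$. Its area is $1/8$ and its width-to-height ratio is $1/(8y^2)=\rho$. Since $t>0$, neither $K'$ nor $K''$ is a rectangle. ∎

## Appendix B. Proofs of the Variance Lemmas

For a given split, write $D_k(x)=b^{k/2}\big(w_{K_{k+1}(x)}-w_{K_k(x)}\big)$. The analysis of variance on a cell $K$ of level $k$ gives

$$\int_KD_kD_k^{\mathsf T}=\int_K\big(S_k-b^{-1}S_{k+1}\big). \tag{10}$$

Up to the factor $1/b$, the left side is the centroid matrix whose eigenvalues are studied in [2].

**Proof of Lemma 6.** The moments may oscillate or be unbounded, so we use Abel summation. All series below have nonnegative terms, and the inequalities remain valid if a series diverges.

Put $\tau_k=\int\|D_k\|^2=M_k-M_{k+1}/b$. Since the cells shrink, $b^{-k}M_k\to0$, and so $M_k=\sum_{i\ge k}b^{k-i}\tau_i$. For $1/b<z<1$ it follows that

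$$\sum_k\tau_kz^k\ge\Big(1-\frac1{bz}\Big)\sum_kM_kz^k .$$

The hypothesis gives $\liminf_{z\uparrow1}(1-z)\sum_kM_kz^k\ge g$. Therefore

$$\liminf_{z\uparrow1}\ (1-z)\sum_k\tau_kz^k\ge(1-1/b)\,g. \tag{11}$$

Consider the $2^s$ functions $f=\prod_j\langle\theta_j,x_j-w_{\mathcal X^{(j)}}\rangle$, where each $\theta_j$ is a coordinate vector. Each has $\|\nabla^{1:s}f\|=1$, and only $u=1{:}s$ contributes to (1). Let $V_m$ be the average of $n^2\operatorname{Var}(\hat\mu)$ over these functions. Then

$$V_m=2^{-s}\sum_l\gamma_s(l)\,b^{-l}\sum_{|\kappa|=m+l}\ \prod_{j=1}^s\tau^{(j)}_{k_j}.$$

Multiply by $z^m$ and sum over $m\ge s$. For each fixed $l$, the inner sums contribute

$$z^{-l}\prod_{j=1}^s\sum_k\tau^{(j)}_kz^k-O(1)\qquad\text{as }z\uparrow1 .$$

Keep finitely many $l$, apply (11), and then let their number grow. By (2),

$$\liminf_{z\uparrow1}\ (1-z)^s\sum_{m\ge s}V_mz^m\ \ge\ \Big(\frac g2\Big)^s\Big(\frac{b^2-1}b\Big)^{s-1}.$$

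Since $\sum_m m^{s-1}z^m\sim(s-1)!\,(1-z)^{-s}$, the left side is at most $(s-1)!\limsup V_m/m^{s-1}$. With $m=\log n/\log b$, we get $\limsup V_m/(\log n)^{s-1}\ge C_{b,s}(g)$. The same bound must hold for at least one of the $2^s$ functions. ∎

**Proof of Lemma 7.** Fix $\boldsymbol x$. For $j\in u$, let $Y_j$ and $Z_j$ be independent uniform points of $K_{k_j+1}(x_j)$ and $K_{k_j}(x_j)$. Let the coordinates outside $u$ be independent and uniform on their factors.

Then $\nu_{u\kappa}(\boldsymbol x)$ is the expected mixed difference of $f$ between the $Y_j$ and the $Z_j$. By the fundamental theorem of calculus,

$$\nu_{u\kappa}(\boldsymbol x)=\mathbb E\int_{[0,1]^u}\Big\langle\nabla^uf,\ \bigotimes_{j\in u}(Y_j-Z_j)\Big\rangle\,d\boldsymbol t .$$

Here $\nabla^uf$ is evaluated at the points $Z_j+t_j(Y_j-Z_j)$, which lie in $K_{k_j}(x_j)$ by convexity. Sphericity gives

$$\sigma^2_{u\kappa}\le Cb^{-|\kappa|}. \tag{12}$$

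For $u=1{:}s$, uniform continuity of $\nabla^{1:s}f$ also gives

$$b^{|\kappa|/2}\nu_{1:s,\kappa}(\boldsymbol x)=\Big\langle\nabla^{1:s}f(\boldsymbol x),\ \bigotimes_jD^{(j)}_{k_j}(x_j)\Big\rangle+o(1),$$

uniformly in $\boldsymbol x$ as $\min_jk_j\to\infty$.

The functions $D_k^{(j)}$ are uniformly bounded. By (10), $\int_QD^{(j)}_kD_k^{(j)\mathsf T}\to(1-1/b)|Q|S^{(j)}$ for each cell $Q$. Approximating $\nabla^{1:s}f$ uniformly by functions that are constant on products of cells, we obtain

$$b^{|\kappa|}\sigma^2_{1:s,\kappa}\to(1-1/b)^s\,\mathcal I\qquad\text{as }\min_jk_j\to\infty, \tag{13}$$

where $\mathcal I$ is the integral in the statement.

By (1),

$$n^2\operatorname{Var}(\hat\mu)=\sum_{u\ne\varnothing}\ \sum_{l>-|u|}\gamma_{|u|}(l)\,b^{-l}\sum_{|\kappa|=m+l}b^{|\kappa|}\sigma^2_{u\kappa}.$$

By (12), the innermost sum is $O((m+|l|)^{|u|-1})$. After division by $m^{s-1}$, the terms with $u\ne1{:}s$ vanish in the limit, and dominated convergence applies to the sum over $l$.

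For $u=1{:}s$ and fixed $l$, there are $(1+o(1))m^{s-1}/(s-1)!$ indices $\kappa$. The proportion of them with $\min_jk_j$ below any fixed bound tends to zero. Now (13), (2) and $m=\log n/\log b$ give the stated limit. ∎
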